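\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\SURE}{SURE}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{SURE shrinkage without thresholds\\ and the Fisher information of Gaussian paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize Stein's unbiased risk estimate (SURE) for the drift of a Gaussian path over all shrinkage functions. The minimum exists when the occupation measure has finite Fisher information, and for a noise of index $H$ we show that this happens exactly when $H<1/3$. The resulting estimator has no tuning parameter. Its total regret on $[0,T]$ against the best shrinkage function in hindsight is bounded if $H<1/4$, of order $\log\log T$ if $H=1/4$, and of order $(\log T)^{2-1/(2H)}$ if $1/4<H<1/3$.
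\end{abstract}

\section{Introduction}

Consider independent Gaussian variables $X_1,\dots,X_d$ with unit variance and unknown means. By Stein's identity \cite{stein}, the quadratic risk of the rule $X_i+g(X_i)$ is the expectation of
$$
 d+\sum_{i=1}^d\big(g(X_i)^2+2g'(X_i)\big).
$$
Donoho and Johnstone \cite{dj} minimize this quantity over soft thresholds. Some restriction on $g$ is unavoidable: its values and slopes at the data points can be prescribed separately, so the unrestricted infimum is $-\infty$.

Privault and R\'eveillac \cite{pr} extended the method to a path $X_t=u_t+X^u_t$, $t\in[0,T]$, made of a signal $u$ and a Gaussian noise $X^u$. For a noise of unit variance their risk estimate is
\begin{equation}\label{sure}
 \SURE(g)=T+\int_0^T\big(g(X_t)^2+2g'(X_t)\big)\,dt .
\end{equation}
They minimize it over the centre and width of a threshold. They also observe that, through the local time, \eqref{sure} keeps a meaning for the discontinuous hard threshold.

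In this paper we ask whether integration in time makes it possible to drop the family of thresholds altogether. The infimum of \eqref{sure} over all $g$ is $T-I$, where $I=\int\ell'^2/\ell$ is the Fisher information of the local time $x\mapsto\ell(x)$ of the path. When $I$ is finite, the minimizer gives the estimator
\begin{equation}\label{est}
 \hat\eta(X_t)=X_t+\frac{\ell'(X_t)}{\ell(X_t)},\qquad t\in[0,T].
\end{equation}
For a stationary noise whose increments are of size $|t-s|^H$, in the sense of Section~\ref{s2}, we prove the following.
\begin{itemize}
\item If $H<1/3$ then $\E[I]<\infty$ for every bounded signal. If $H\ge1/3$ and the signal has bounded variation, then $I=\infty$ almost surely. The same threshold holds for fractional Brownian motion.
\item If $H<1/3$, then uniformly over Borel signals with a given bound,
$$
 \E\left[\int_0^T|\hat\eta(X_t)-u_t|^2dt-\inf_\eta\int_0^T|\eta(X_t)-u_t|^2dt\right]\le Cr_T ,
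$$
where the infimum is taken path by path over all Borel functions and, as $T\to\infty$,
\begin{equation}\label{rate}
 r_T\asymp
 \begin{cases}
 1,& H<1/4,\\
 \log\log T,& H=1/4,\\
 (\log T)^{2-1/(2H)},& 1/4<H<1/3 .
 \end{cases}
\end{equation}
\item These three orders are attained at constant signals, with explicit constants. For instance, if $H<1/4$ the total risk of \eqref{est} converges to $\int_\R\gamma(t)(1-\gamma(t))^{-2}dt$, where $\gamma$ is the covariance of the noise.
\end{itemize}

Formula \eqref{est} is Tweedie's formula \cite{robbins}, and $T-I$ is Brown's expression for the Bayes risk \cite{brown}, with the observed local time in place of the marginal density. For finite samples the use of Tweedie's formula requires a kernel \cite{bg} or a fitted prior, obtained by maximum likelihood \cite{jz}, \cite{hz} or by SURE \cite{gikl}. For $d$ independent observations with bounded means the worst-case total regret is at least of order $(\log d/\log\log d)^2$ \cite{pw}, and this order is attained for i.i.d.\ means \cite{cw}. All the rates in \eqref{rate} are smaller, which is possible because a rough path carries more information than a sample. A gain of this kind is known for density estimation at a point \cite{cl}. At constant signals our results also give the exact rate of the ergodic theorem in relative Fisher information, a much stronger sense than the Wasserstein distance studied for example in \cite{pp}.

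The study of derivatives of Gaussian local times goes back to Berman \cite{berman}, see also \cite{gh}, Section~28. For fractional Brownian motion the $k$-th derivative exists in mean square if and only if $H<1/(2k+1)$ \cite{jnp}. Thus the role of $1/3$ for the existence of $\ell'$ is known. The difficulty here is the division by $\ell$, which vanishes at the ends of the range of the path. The elementary bound $\ell'^2\le2\|\ell''\|_\infty\ell$ needs a second derivative, hence $H<1/5$. We use instead a self-normalized inequality, showing that $\ell'(x)$ is small when $\ell(x)$ is small. We know of no earlier study of the Fisher information of a Gaussian occupation measure.

Section~\ref{s2} sets up the model, and Section~\ref{s3} expresses the minimum of SURE and the regret through the local time. The self-normalized inequality is proved in Section~\ref{s4}. Sections~\ref{s5} and~\ref{s6} treat the cases $H<1/3$ and $H\ge1/3$. Section~\ref{s7} gives exact asymptotics and examples, and Section~\ref{s8} collects the second moment computations.

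\section{Drift estimation in stationary noise}\label{s2}

Let $W$ be a two-sided Brownian motion, and let $\mathcal F_t$ be generated by its increments before time $t$. We observe
$$
 X_t=u_t+X_t^u,\qquad X^u_t=\int_{-\infty}^tK(t-s)\,dW_s,\qquad t\in[0,T],
$$
where $u$ is a deterministic bounded Borel function and $\int_0^\infty K^2=1$. We use jointly measurable versions of all processes. Put
$$
 \gamma(t)=\E[X_0^uX_t^u],\qquad v(\rho)=\int_0^\rho K(s)^2ds=\Var(X_t\mid\mathcal F_{t-\rho}).
$$
Throughout the paper we assume that, for some $\delta,c_1>0$ and $H\in(0,1)$,
\begin{equation}\label{A}
 \int_0^\infty(1+t)^{1+\delta}K(t)^2dt<\infty,
 \qquad
 v(\rho)\ge c_1\rho^{2H},\quad 0\le\rho\le1 .
\end{equation}
The first condition makes $K$ and $\gamma$ integrable, and the second is a form of local nondeterminism. For some of the converse statements we add the condition
\begin{equation}\label{B}
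 1-\gamma(t)\sim c_0|t|^{2H},\qquad t\to0,
\end{equation}
with $c_0>0$. The Mat\'ern kernels $K(t)=ct^{H-1/2}e^{-t}$ satisfy \eqref{A} and \eqref{B}.

Constants denoted by $C$ depend only on $K$, $H$ and $\delta$. In particular they do not depend on $T$ or $u$. We write $\varphi_v$ for the centered Gaussian density of variance $v$, and $\varphi=\varphi_1$.

\begin{definition}
The loss of a Borel function $\eta:\R\to\R$, which may depend on the path, is
$$
 L(\eta)=\int_0^T|\eta(X_t)-u_t|^2dt .
$$
Its regret is $L(\eta)-\inf_\zeta L(\zeta)$, the infimum being taken for each path over all Borel functions $\zeta$.
\end{definition}

The competitor $\zeta$ may be chosen with knowledge of both the signal and the noise. Thus the comparison covers soft and hard thresholds around a constant centre, however they are tuned. It does not cover estimators that average the path locally in time.

\begin{definition}
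Let $\nu=\int_0^T\delta_{X_t}dt$ be the occupation measure. If $\nu$ has a locally absolutely continuous density $\ell$, its Fisher information is
$$
 I=\int_\R\frac{\ell'(x)^2}{\ell(x)}\,dx .
$$
Otherwise we set $I=\infty$.
\end{definition}

Quotients by $\ell$ are set to $0$ on $\{\ell=0\}$. Note that $\ell'=0$ a.e.\ on this set.

\section{Unconstrained SURE minimization}\label{s3}

By Proposition~3.1 of \cite{pr}, \eqref{sure} is an unbiased estimate of the risk of $X_t+g(X_t)$ for each fixed $g\in\mathcal C^1_c(\R)$. Its minimization is an instance of Huber's variational formula for the Fisher information \cite{huber}, whose short proof we include.

\begin{prop}\label{p31}
For every path we have $\inf_{g\in\mathcal C_c^1(\R)}\SURE(g)=T-I$. If $I<\infty$ then
\begin{equation}\label{square}
 \SURE(g)=T-I+\int_\R\Big(g-\frac{\ell'}{\ell}\Big)^2d\nu .
\end{equation}
\end{prop}

\begin{proof}
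If $I<\infty$ then $\int g'd\nu=-\int g(\ell'/\ell)\,d\nu$, which gives \eqref{square}. The value of the infimum follows because $\mathcal C_c^1(\R)$ is dense in $L^2(\nu)$.

Conversely, suppose that the infimum is finite. Replacing $g$ by its multiples shows that $g\mapsto\int g'd\nu$ is bounded for the norm of $L^2(\nu)$. Hence $\int g'd\nu=-\int g\psi\,d\nu$ for some $\psi\in L^2(\nu)$. The distributional derivative of $\nu$ is then the finite measure $\psi\nu$. So $\nu$ has a density $\ell$ with $\ell'=\psi\ell\in L^1(\R)$, and $I=\int\psi^2d\nu<\infty$.
\end{proof}

When $I<\infty$, \eqref{square} extends SURE continuously to $L^2(\nu)$. The extension has the unique minimizer $\ell'/\ell$, which leads to \eqref{est}. At $g(x)=-x\one_{\{|x|\le\lambda\}}$ it agrees with the hard threshold formula in Proposition~5.1 of \cite{pr}.

Assume now that $H<1/3$. By Lemma~\ref{l81}, the measures $\nu$ and $\int_0^Tu_t\delta_{X_t}dt$ have densities $\ell$ and $\ell^u$ in the Sobolev space $W^{1,2}(\R)$, and $|\ell^u|\le\|u\|_\infty\ell$. Define
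$$
 A(x)=\ell'(x)+x\ell(x)-\ell^u(x),\qquad R_T=\int_\R\frac{A(x)^2}{\ell(x)}\,dx .
$$
The function $A$ vanishes a.e.\ on $\{\ell=0\}$.

\begin{prop}\label{p32}
Let $H<1/3$. Almost surely,
$$
 I\le2R_T+2\int_0^T|X_t^u|^2dt ,
$$
and $R_T$ is the regret of $\hat\eta(x)=x+\ell'(x)/\ell(x)$.
\end{prop}

\begin{proof}
Let $\eta^\circ=\ell^u/\ell$. In $L^2([0,T])$, the function $u_t-\eta^\circ(X_t)$ is orthogonal to all square integrable functions of $X_t$. Hence
$$
 L(\eta)=L(\eta^\circ)+\int_\R(\eta-\eta^\circ)^2d\nu
$$
for every Borel $\eta$. Since $\hat\eta-\eta^\circ=A/\ell$ $\nu$-a.e., the regret is $R_T$. Taking $\eta(x)=x$ gives $\int(x-\eta^\circ)^2d\nu\le\int_0^T|X^u_t|^2dt$, and we conclude from $\ell'/\ell=A/\ell+\eta^\circ-x$.
\end{proof}

\section{Small values of the local time}\label{s4}

In this section $H<1/3$, and we put
$$
 \kappa=\frac{1-3H}{2}\in(0,1/2),\qquad m(x)=\int_0^T\varphi(x-u_t)\,dt .
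$$
Thus $m$ is the mean local time. We fix a level $x$ and omit it from the notation.

We compare $\ell$ and $A$ with their predictions at a horizon $\rho>0$. Martingale decompositions of this kind are standard for averages along fractional Brownian paths, see \cite{cg}. The point here is to choose the horizon according to the size of $\ell$, and to bound the quadratic variation in terms of $\ell$ itself.

For $t\in[0,T]$ let
\begin{gather*}
 Y_\rho(t)=\int_{-\infty}^{t-\rho}K(t-s)\,dW_s,\qquad
 p_\rho(t)=\varphi_{v(\rho)}\big(x-u_t-Y_\rho(t)\big),\\
 a_\rho(t)=(\partial_x+x-u_t)\,p_\rho(t).
\end{gather*}
Then $p_\rho(t)$ is the conditional density of $X_t$ at $x$ given $\mathcal F_{t-\rho}$. We extend $p_\rho$ and $a_\rho$ by zero outside $[0,T]$, and set
$$
 \ell_\rho=\int_0^Tp_\rho(t)\,dt,\qquad A_\rho=\int_0^Ta_\rho(t)\,dt .
$$
As functions of $(v,Y)=(v(\rho),Y_\rho(t))$, both $p$ and $a$ solve $\partial_v=\frac12\partial_Y^2$. For fixed $t$ and $s<t$, It\^o's formula therefore gives
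\begin{equation}\label{ito}
\begin{aligned}
 d_s\,p_{t-s}(t)&=K(t-s)\,\partial_Yp_{t-s}(t)\,dW_s,\\
 d_s\,a_{t-s}(t)&=K(t-s)\,\partial_Ya_{t-s}(t)\,dW_s .
\end{aligned}
\end{equation}
The derivatives are bounded for $t-s\ge\eps>0$, which justifies the uses of the stochastic Fubini theorem below. Finally let
$$
 B(\rho)=\int_0^\rho v(s)^{-1/2}ds .
$$
The next lemma, in the spirit of Khas'minskii's lemma, says that a large predicted local time is unlikely to be lost.

\begin{lemma}\label{l41}
If $0<\eps\le\rho$ and $\theta\ge B(\rho)$, then
$$
 \E\big[\exp\big((\ell_\rho-2\ell_\eps)/\theta\big)\big]\le1 .
$$
\end{lemma}

\begin{proof}
For $s\in[-\rho,T]$ put
$$
 U_s=\int_{s+\eps}^{s+\rho}p_{t-s}(t)\,dt,\qquad P_s=p_\rho(s+\rho),\qquad Q_s=p_\eps(s+\eps).
$$
Since $\varphi_v\le\frac12v^{-1/2}$ we have $0\le U_s\le\theta/2$. Also $U_{-\rho}=U_T=0$. Integrating \eqref{ito} in $t$ shows that $U_s-\int_{-\rho}^s(P_r-Q_r)\,dr$ has a version which is a continuous martingale.

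Let $G_s=\exp\big(\theta^{-1}\int_{-\rho}^s(P_r-2Q_r)\,dr\big)$. The drift of the positive process $(1-U_s/\theta)G_s$ is $G_s/\theta$ times
$$
 -P_s+Q_s+\Big(1-\frac{U_s}\theta\Big)(P_s-2Q_s)
 =-\frac{U_s}{\theta}P_s-\Big(1-\frac{2U_s}\theta\Big)Q_s\le0 .
$$
This process is thus a supermartingale. It starts from $1$ and ends at $\exp((\ell_\rho-2\ell_\eps)/\theta)$.
\end{proof}

\begin{prop}\label{p42}
For almost every $x$ and all $\theta>0$,
$$
 \big\|A^2\one_{\{\ell<\theta\}}\big\|_{L^4(\P)}
 \le C\,\theta\,(1\wedge\theta)^\kappa\,\log^4(e+m/\theta).
$$
\end{prop}

\begin{proof}
Write $\Delta=\theta(1\wedge\theta)^\kappa$. Define $r$ by $B(r)=\theta$. Then $r\le\theta$, because $v\le1$. Fix $\eps\in(0,r)$ and $\Lambda\ge1$.

\emph{Step 1: pointwise bounds.}
With $y=x-u_t$, $v=v(\rho)$ and $Y=Y_\rho(t)$, let
$$
 z=\frac{y-Y}{\sqrt v},\qquad Z=Z_\rho(t)=\frac{Y-(1-v)y}{\sqrt{v(1-v)}},
$$
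where $Z=0$ if $v=1$. Differentiation gives
$$
 a=\sqrt{\frac{1-v}{v}}\,Zp,\qquad \partial_Ya=\frac{1+\sqrt{1-v}\,Zz}{v}\,p .
$$
Put $S_\rho=\int_0^T(1+Z_\rho(t)^2)p_\rho(t)\,dt$. Since $(1+z^2)p\le v^{-1/2}$, we obtain
\begin{equation}\label{Sbounds}
 A_\rho^2\le\frac{1-v(\rho)}{v(\rho)}S_\rho^2,\qquad
 \int_0^T(\partial_Ya_\rho(t))^2dt\le v(\rho)^{-5/2}S_\rho .
\end{equation}
Under the probability $(p_\rho(t)/\varphi(y))\,d\P$, the variable $Y$ has law $\mathcal N((1-v)y,v(1-v))$. Hence
$$
 \tilde\ell_\rho:=\int_0^Te^{Z_\rho(t)^2/4}p_\rho(t)\,dt
 \quad\text{satisfies}\quad
 \E[\tilde\ell_\rho]\le\sqrt2\,m .
$$
From $Z^2\le4\Lambda+4e^{Z^2/4-\Lambda}$ we get $S_\rho\le5\Lambda\ell_\rho+4e^{-\Lambda}\tilde\ell_\rho$.

\emph{Step 2: control of $S_\rho$.}
Let $\mu$ be a deterministic probability measure on $[\eps,r]$. By Lemma~\ref{l41} and the inequalities of Jensen and Markov, we have
$$
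 \int\ell_\rho\,\mu(d\rho)\le2\ell_\eps+\Lambda\theta
 \quad\text{and}\quad
 e^{-\Lambda}\int\tilde\ell_\rho\,\mu(d\rho)\le\theta
$$
outside an event of probability at most $(1+\sqrt2\,m/\theta)e^{-\Lambda}$. Outside that event,
\begin{equation}\label{Smu}
 \ell_\eps<\theta\quad\Longrightarrow\quad\int S_\rho\,\mu(d\rho)\le19\Lambda^2\theta .
\end{equation}

\emph{Step 3: the predicted part.}
For $r\le1$, \eqref{A} gives $B(r)/v(r)\le Cr^{1-3H}$. For $r\ge1$ it gives $B(r)\le Cr$, $v(r)\ge c_1$ and $r(1-v(r))\le C$. In both cases
$$
 \theta\,\frac{1-v(r)}{v(r)}\le C(1\wedge\theta)^\kappa .
$$
By \eqref{Sbounds}, the conclusion of \eqref{Smu} for $\mu=\delta_r$ implies $A_r^2\le C\Lambda^4\Delta$.

\emph{Step 4: the martingale part.}
By \eqref{ito},
$$
 A_\eps-A_r=\int_{-r}^T\psi_s\,dW_s,\qquad
 \psi_s=\int_\eps^rK(\rho)\,\partial_Ya_\rho(s+\rho)\,d\rho .
$$
Introduce the weight and the measure
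$$
 \omega(\rho)=v(\rho)^{-1+\kappa/(2H)}(1+\rho)^{1+\delta},\qquad
 \pi(d\rho)=\frac{d\rho}{\omega(\rho)\,v(\rho)^{5/2}} .
$$
Since $K^2=v'$, \eqref{A} shows that $\int_0^\infty K^2\omega<\infty$. The density of $\pi$ is at most $C\rho^{-3H-\kappa}=C\rho^{\kappa-1}$ on $(0,1]$ and at most $C\rho^{-1-\delta}$ on $[1,\infty)$. Thus $\pi([\eps,r])\le C(1\wedge\theta)^\kappa$. By the Cauchy--Schwarz inequality and \eqref{Sbounds},
$$
 \int_{-r}^T\psi_s^2\,ds\le C\int_\eps^rS_\rho\,\pi(d\rho).
$$
So the conclusion of \eqref{Smu}, for $\mu$ the normalized restriction of $\pi$ to $[\eps,r]$, implies $\int\psi_s^2ds\le C\Lambda^2\Delta$. The exponential martingale inequality gives
$$
 \P\Big((A_\eps-A_r)^2>2C\Lambda^3\Delta,\ \int_{-r}^T\psi_s^2ds\le C\Lambda^2\Delta\Big)\le2e^{-\Lambda}.
$$

\emph{Step 5: conclusion.}
Adding the probabilities of the three exceptional events, we find
$$
 \P\big(\ell_\eps<\theta,\ A_\eps^2>C\Lambda^4\Delta\big)\le4(1+m/\theta)e^{-\Lambda},\qquad\Lambda\ge1 .
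$$
For a.e.\ $x$, Lemma~\ref{l81} shows that $(\ell_\eps,A_\eps)\to(\ell,A)$ in probability along a sequence $\eps\to0$. The inequalities defining the event are strict, so the bound also holds for $(\ell,A)$. Integrating this tail bound gives the result.
\end{proof}

We can now replace the random denominator in $R_T$ by its mean.

\begin{prop}\label{p43}
For almost every $x$,
$$
 \E\left|\frac{A^2}{\ell}-\one_{\{m\ge1\}}\frac{A^2}{m}\right|\le C\,(m\wedge m^{-1})^\kappa .
$$
\end{prop}

\begin{proof}
Split the event $\{\ell>0\}$ into the events $\{\theta/2\le\ell<\theta\}$, $\theta\in2^{\mathbb Z}$. We have $\P(\ell\ge\theta/2)\le1\wedge(2m/\theta)$. For $n=1,2$, Proposition~\ref{p42} and the Cauchy--Schwarz inequality give
$$
 \E\big[(A^2/\ell)^n\big]\le C\sum_{\theta\in2^{\mathbb Z}}(1\wedge\theta)^\kappa\,\log^8\Big(e+\frac m\theta\Big)\Big(1\wedge\frac m\theta\Big)^{1/2}.
$$
If $m<1$, the terms with $\theta\le m$ sum to at most $Cm^\kappa$, and so do those with $\theta>m$ because $\kappa<1/2$. This proves the claim for $m<1$.

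If $m\ge1$, the sum is at most $C\log^9(e+m)$. Since $\Var\ell\le Cm$ by Lemma~\ref{l82},
$$
 \E\left|\frac{A^2}{\ell}-\frac{A^2}{m}\right|
 =\E\left[\frac{A^2}{\ell}\Big|1-\frac\ell m\Big|\right]
 \le C\,\frac{\log^{9/2}(e+m)}{\sqrt m}\le Cm^{-\kappa}.
$$
\end{proof}

\section{Rough noise}\label{s5}

Let
$$
 r_T=\int_0^{\sqrt{2\log(e+T)}}(1+a)^{3-1/H}da .
$$
This quantity is bounded away from zero, and for $H<1/3$ it has the order \eqref{rate}. The following oracle inequality is our main result.

\begin{prop}\label{main}
Let $H<1/3$, and suppose that $u$ takes its values in a union of $N$ compact intervals of total length $M\ge0$. Then for all $T>0$,
$$
 \E[R_T]\le C(M+Nr_T).
$$
Consequently $\E[I]<\infty$, the unconstrained SURE minimizer \eqref{est} exists almost surely, and
$$
 \E[L(\hat\eta)]\le\E\big[\inf_\eta L(\eta)\big]+C(M+Nr_T).
$$
\end{prop}

\begin{proof}
By Proposition~\ref{p43},
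\begin{equation}\label{two}
 \E[R_T]\le\int_{\{m\ge1\}}\frac{\E[A(x)^2]}{m(x)}\,dx+C\int_\R(m\wedge m^{-1})^\kappa dx .
\end{equation}
Let $d(x)$ be the distance from $x$ to the union of the intervals. As $3-1/H<0$, Lemma~\ref{l82} gives
$$
 \E[A(x)^2]\le C\,m(x)\,(1+d(x))^{3-1/H}.
$$
Moreover $m(x)\le Te^{-d(x)^2/2}$, so $d\le\sqrt{2\log(e+T)}$ on $\{m\ge1\}$. The first integral in \eqref{two} is therefore at most $C(M+2Nr_T)$.

In the second integral, the set $\{d\le1\}$ contributes at most $M+2N$. Its complement has at most $N+1$ components. On a component $J$, write $m=m_-+m_+$ according to whether $u_t$ lies to the left or to the right of $J$. Then $m_-'\le-m_-$ and $m_+'\ge m_+$ on $J$. For each of $m_\pm$ that is not identically zero, the change of variable $w=\log m_\pm(x)$ yields
$$
 \int_J(m_\pm\wedge m_\pm^{-1})^\kappa dx\le\int_\R e^{-\kappa|w|}dw=\frac2\kappa .
$$
With $m_*=\max(m_-,m_+)$ we have $m\wedge m^{-1}\le2(m_*\wedge m_*^{-1})$. Hence each component contributes at most $C$, which proves the bound on $\E[R_T]$. The other assertions follow from Propositions~\ref{p31} and~\ref{p32}.
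\end{proof}

No regularity of $u$ in time is needed. For a signal taking $N$ values the expected regret is at most $CNr_T$, whatever these values and the switching times may be, and the estimator uses neither $N$ nor $H$. By scaling, if the noise is $\sigma X^u$ the estimator becomes $x+\sigma^2\ell'(x)/\ell(x)$ and the bound becomes $C(\sigma M+\sigma^2Nr_T)$.

\section{Smoother noise}\label{s6}

We now show that the condition $H<1/3$ cannot be relaxed, even to $H\le1/3$. The condition on $u$ below holds for all signals of bounded variation.

\begin{prop}\label{neg}
Assume \eqref{B} with $1/3\le H<1$, and suppose that $u_{t+h}-u_t=o(|h|^H)$ as $h\to0$, for a.e.\ $t$. Then almost surely
$$
 I=\infty\qquad\text{and}\qquad\inf_{g\in\mathcal C_c^1(\R)}\SURE(g)=-\infty .
$$
\end{prop}

\begin{proof}
Let $F(\xi)=\int_0^Te^{i\xi X_t}dt$. If $I<\infty$ then $\|\ell\|_\infty\le\int|\ell'|\le\sqrt{IT}$, hence $\int\ell'^2\le I\|\ell\|_\infty<\infty$. By Plancherel's theorem it suffices to prove that
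\begin{equation}\label{div}
 \int_1^\infty\xi^2|F(\xi)|^2d\xi=\infty\qquad\text{a.s.}
\end{equation}

We first show that the variables $\Xi_\xi=\xi^{1/H}|F(\xi)|^2$, $\xi\ge1$, are bounded in $L^2(\P)$. It\^o's formula applied to $\E[e^{i\xi X_t}\mid\mathcal F_s]$ gives $F(\xi)=\E[F(\xi)]+\int_{-\infty}^T\psi_s\,dW_s$, where
$$
 |\psi_s|\le\int_0^T\Phi(t-s)\,dt,\qquad
 \Phi(\rho)=\xi|K(\rho)|e^{-\xi^2v(\rho)/2}\one_{\{\rho>0\}} .
$$
We have $\int_0^\infty\xi^2K^2e^{-\xi^2v/2}d\rho\le2$. The Cauchy--Schwarz inequality on $[0,1]$ and \eqref{A} then show that
$$
 \|\Phi\|_1\le\Big(2\int_0^1e^{-c_1\xi^2\rho^{2H}/2}d\rho\Big)^{1/2}+\xi e^{-c_1\xi^2/2}\|K\|_1\le C\xi^{-1/(2H)} .
$$
By Young's inequality, $\int|\psi_s|^2ds\le CT\xi^{-1/H}$. As $|\E[F(\xi)]|\le Te^{-\xi^2/2}$, the Burkholder--Davis--Gundy inequality gives the claimed bound.

Next let $h\in\mathcal C_c^\infty(\R)$ and $\mathcal E_h=\exp(\int h\,dW-\frac12\int h^2)$. Under $\mathcal E_h\,d\P$ the signal becomes $w_t=u_t+\int_0^\infty K(s)h(t-s)\,ds$, and $w-u$ is Lipschitz. Thus
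$$
 \E[\mathcal E_h\Xi_\xi]=\xi^{1/H}\int_0^T\!\!\int_0^Te^{i\xi(w_t-w_s)}e^{-\xi^2(1-\gamma(t-s))}\,dt\,ds .
$$
Substitute $t=s+\tau\xi^{-1/H}$. For a.e.\ $s$ and every $\tau$, the phase $\xi(w_t-w_s)$ tends to $0$ as $\xi\to\infty$. By \eqref{B}, the bound \eqref{corr} below and dominated convergence,
$$
 \E[\mathcal E_h\Xi_\xi]\longrightarrow c:=T\int_\R e^{-c_0|\tau|^{2H}}d\tau>0 .
$$
The variables $\mathcal E_h$ have mean one and span a dense subspace of $L^2(\sigma(W))$. Hence $\Xi_\xi\to c$ weakly in $L^2(\P)$.

Let $\Omega_n$ be the event that the integral in \eqref{div} is at most $n$. Then
$$
 \int_1^\infty\xi^{2-1/H}\,\E[\one_{\Omega_n}\Xi_\xi]\,d\xi\le n,
 \qquad \E[\one_{\Omega_n}\Xi_\xi]\longrightarrow c\,\P(\Omega_n).
$$
Since $2-1/H\ge-1$, this forces $\P(\Omega_n)=0$ for all $n$.
\end{proof}

The proposition applies to the Ornstein--Uhlenbeck examples in Section~6 of \cite{pr}, where $H=1/2$. In those examples the class of shrinkage functions does have to be restricted.

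\section{Examples}\label{s7}

\subsubsection*{Level detection}

Let $u_t=\alpha$ be an unknown constant. The best loss in hindsight is zero, so
$$
 R_T=\int_0^T|\hat\eta(X_t)-\alpha|^2dt=\int_\R\Big(\frac{\ell'(x)}{\ell(x)}+x-\alpha\Big)^2\ell(x)\,dx .
$$
In other words, $R_T/T$ is the relative Fisher information of $\nu/T$ with respect to the invariant law $\mathcal N(\alpha,1)$.

\begin{prop}\label{exact}
Let $u$ be constant and $T\to\infty$.
\begin{enumerate}
\item[(i)] If $H<1/4$ then
$$
 \E[R_T]\longrightarrow\int_\R\frac{\gamma(t)}{(1-\gamma(t))^2}\,dt,
 \qquad
 R_T\overset{\rm law}{\longrightarrow}\sum_{n=1}^\infty n\,\zeta_n^2\int_\R\gamma(t)^ndt,
$$
where the $\zeta_n$ are independent standard Gaussian variables.
\item[(ii)] If \eqref{B} holds and $H=1/4$, then $\E[R_T]\sim4c_0^{-2}\log\log T$.
\item[(iii)] If \eqref{B} holds and $1/4<H<1/3$, then with $\beta=1/(2H)$,
$$
 \E[R_T]\sim\frac{D}{2-\beta}\,(2\log T)^{2-\beta},\qquad
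 D=\frac{\beta(\beta-1)\Gamma(\beta-3/2)}{8\sqrt\pi}\Big(\frac4{c_0}\Big)^\beta .
$$
\end{enumerate}
\end{prop}

\begin{proof}
By translation we may take $\alpha=0$. Then $m(x)=T\varphi(x)=e^{(b^2-x^2)/2}$, where $b=(2\log T-\log2\pi)^{1/2}$. Proposition~\ref{p43} gives
\begin{equation}\label{lin}
 \E\left|R_T-\int_{-b}^b\frac{A(x)^2}{T\varphi(x)}\,dx\right|
 \le C\int_\R e^{-\kappa|x^2-b^2|/2}dx\le\frac Cb .
\end{equation}
By Lemma~\ref{l82}, with $k_q$ defined in \eqref{k}, we have for a.e.\ $x$
\begin{equation}\label{V}
 \frac{\E[A(x)^2]}{T\varphi(x)}=V_T(x):=\int_{-T}^T\Big(1-\frac{|t|}T\Big)k_{\gamma(t)}(x)\,dt\le C(1+|x|)^{3-1/H}.
\end{equation}

(i) The last bound is integrable, so $R_T-\int_\R A^2/(T\varphi)\to0$ in $L^1(\P)$. Let $h_n$ be the orthonormal Hermite polynomials. Almost surely $I$ and all moments of $\nu$ are finite, so $\ell h_n\in W^{1,1}(\R)$ for all $n$. Integration by parts gives
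$$
 \int_\R Ah_{n-1}\,dx=\int_\R(xh_{n-1}-h_{n-1}')\,\ell\,dx=\sqrt n\int_0^Th_n(X_t)\,dt .
$$
Parseval's identity for $A/\varphi$ in $L^2(\varphi\,dx)$ therefore reads
$$
 \int_\R\frac{A^2}{T\varphi}\,dx=\sum_{n=1}^\infty n\Big(\frac1{\sqrt T}\int_0^Th_n(X_t)\,dt\Big)^2 .
$$
The mean of the $n$-th term tends to $n\int\gamma^n$ and is bounded by $n\int|\gamma|^n$. These bounds sum to $\int|\gamma|(1-|\gamma|)^{-2}$, which is finite by \eqref{corr}. This gives the limit of $\E[R_T]$, and shows that the tails of the series are small in $L^1(\P)$ uniformly in $T$.

Since $\gamma$ is integrable, the Breuer--Major theorem (\cite{bm}, and \cite{cnn} in continuous time) states that finitely many of the variables $T^{-1/2}\int_0^Th_n(X_t)\,dt$, $n\ge1$, converge jointly to independent centered Gaussian variables of variances $\int\gamma^n$. The convergence in law follows.

(ii) and (iii). We claim that $|x|^{1/H-3}V_T(x)\to D$ as $|x|\to\infty$, uniformly in $T\ge1$. By \eqref{corr} and \eqref{kb}, the times $|t|>1$ contribute an exponentially small amount to \eqref{V}. For $|t|\le1$ put $t=\tau|x|^{-1/H}$ and $s=c_0|\tau|^{2H}/4$. By \eqref{B} and \eqref{k},
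$$
 |x|^{-3}k_{\gamma(t)}(x)\longrightarrow\frac{e^{-s}}{16\sqrt{\pi s}}\Big(1+\frac1{2s}\Big),
$$
and \eqref{kb} provides a dominating function $C|\tau|^{-3H}e^{-|\tau|^{2H}/C}$. The integral of the limit over $\tau\in\R$ is
$$
 \frac{2\beta}{16\sqrt\pi}\Big(\frac4{c_0}\Big)^\beta\Big(\Gamma(\beta-1/2)+\frac12\Gamma(\beta-3/2)\Big)=D ,
$$
which proves the claim. By \eqref{lin}, $\E[R_T]\sim2D\int_1^bx^{3-2\beta}dx$. This gives (iii), and also (ii) because $D=4/c_0^2$ when $\beta=2$.
\end{proof}

\subsubsection*{Mat\'ern noise}

The noise with kernel $K(t)=ct^{H-1/2}e^{-t}$ has a spectral density proportional to $(1+\xi^2)^{-H-1/2}$, from which \eqref{B} follows by scaling. For $H<1/4$ the next proposition shows that \eqref{est} has the minimax order of regret in $T$, among signals bounded by $1$.

\begin{prop}
For Mat\'ern noise with $H\le1/2$ there is $c>0$ such that, for all $T\ge1$, every estimator $\tilde u$ has risk $\E\int_0^T|\tilde u_t-u_t|^2dt\ge c$ at one of the constant signals $u=0$ and $u=T^{-1/2}$.
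\end{prop}

\begin{proof}
We use Le Cam's two-point argument. The Cameron--Martin norm of the noise is bounded by a multiple of the norm of $W^{1,2}(\R)$. The constant $T^{-1/2}$ on $[0,T]$ extends to a trapezoidal function whose $W^{1,2}$ norm is bounded in $T\ge1$. Hence the total variation distance between the two laws of the path stays away from $1$. The two signals are at distance $1$ in $L^2([0,T])$, so for each path the two losses sum to at least $1/2$. Integrating against the minimum of the two laws concludes the proof.
\end{proof}

\subsubsection*{Fractional Brownian motion}

Because the signal is arbitrary, the results can be transferred to a nonstationary process.

\begin{prop}
The Fisher information of the occupation measure of fractional Brownian motion on $[0,T]$ has finite expectation if $H<1/3$, and is almost surely infinite if $H\ge1/3$.
\end{prop}

\begin{proof}
Write $|\xi|^{-1-2H}=(1+\xi^2)^{-H-1/2}+f(\xi)$. Then $f\ge0$ and $\int\xi^2f(\xi)\,d\xi<\infty$. A constant multiple of fractional Brownian motion is therefore distributed as $u_t+X^u_t-X^u_0$, where $X^u$ is the Mat\'ern noise and $u$ is an independent Gaussian process with stationary increments and spectral density proportional to $f$. The paths of $u$ are absolutely continuous, with $\E\int_0^T|u_t'|\,dt<\infty$.

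Subtracting $X_0^u$ translates the occupation measure and leaves $I$ unchanged. It remains to condition on $u$. For $H<1/3$ we apply Propositions~\ref{p32} and~\ref{main} with $N=1$ and $M\le\int_0^T|u_t'|\,dt$. For $H\ge1/3$ we apply Proposition~\ref{neg}.
\end{proof}

\section{Appendix}\label{s8}

This section contains the Gaussian computations used above. They rely on Berman's Fourier method \cite{berman} and on Mehler's formula.

\subsubsection*{Approximation of the local time}

For $\eps\ge0$ the process $Y_\eps$ has covariance $\gamma_\eps(t)=\int_\eps^\infty K(s)K(s+|t|)\,ds$, and $\gamma_\eps\to\gamma_0=\gamma$ pointwise. By the Cauchy--Schwarz inequality and \eqref{A},
\begin{equation}\label{corr}
 1-|\gamma_\eps(t)|\ge1-\sqrt{1-v(|t|)}\ge\frac{c_1}2\,(1\wedge|t|)^{2H}.
\end{equation}

\begin{lemma}\label{l81}
Let $H<1/3$. Almost surely the densities $\ell$ and $\ell^u$ exist and belong to $W^{1,2}(\R)$. Along some sequence $\eps\to0$, we have $\ell_\eps(x)\to\ell(x)$ and $A_\eps(x)\to A(x)$ in $L^2(\P)$ for a.e.\ $x$.
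\end{lemma}

\begin{proof}
Let $w$ be a bounded Borel function. The Fourier transform in $x$ of $\int_0^Tw_tp_\eps(t)\,dt$ is
$$
 F_\eps(\xi)=\int_0^Tw_t\,e^{i\xi(u_t+Y_\eps(t))-\xi^2v(\eps)/2}\,dt .
$$
For each $\xi$ it converges in $L^2(\P)$ to $F_0(\xi)=\int_0^Tw_te^{i\xi X_t}dt$. By \eqref{corr}, for all $\eps\ge0$,
$$
 \E|F_\eps(\xi)|^2\le\|w\|_\infty^2\int_0^T\!\!\int_0^Te^{-\xi^2(1-\gamma_\eps(t-s))}ds\,dt
 \le\frac{C(T+T^2)\|w\|_\infty^2}{(1+|\xi|)^{1/H}} .
$$
Since $1/H>3$, dominated convergence gives $\E\int(1+\xi^2)|F_\eps-F_0|^2d\xi\to0$. Taking $w=1$ and $w=u$ yields the two densities, and the convergence of $(\ell_\eps,A_\eps)$ to $(\ell,A)$ in $L^2(\Omega\times[-n,n])$ for every $n$. A diagonal subsequence has the required property.
\end{proof}

\subsubsection*{Second moments}

Let $f_q$ be the standard bivariate Gaussian density with correlation $q\in(-1,1)$, and let $g_q=(\partial_a+a)(\partial_b+b)f_q$. Mehler's formula gives
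\begin{equation}\label{mehler}
\begin{aligned}
 f_q(a,b)&=\varphi(a)\varphi(b)\sum_{n\ge0}q^nh_n(a)h_n(b),\\
 g_q(a,b)&=\varphi(a)\varphi(b)\sum_{n\ge1}nq^nh_{n-1}(a)h_{n-1}(b).
\end{aligned}
\end{equation}
By direct differentiation,
\begin{equation}\label{k}
 k_q(a):=\frac{g_q(a,a)}{\varphi(a)}
 =\frac{e^{-a^2(1-q)/(2(1+q))}}{\sqrt{2\pi(1-q^2)}}\left(\frac{q}{1-q^2}+\frac{q^2a^2}{(1+q)^2}\right).
\end{equation}
From \eqref{mehler} and \eqref{k} we deduce
\begin{gather}
 2|g_q(a,b)|\le\varphi(a)k_{|q|}(a)+\varphi(b)k_{|q|}(b),\label{gb}\\
 |k_q(a)|\le k_{|q|}(a)\le C|q|(1-|q|)^{-3/2}e^{-a^2(1-|q|)/8}.\label{kb}
\end{gather}

\begin{lemma}\label{l82}
Let $H<1/3$. For a.e.\ $x$ we have $\E[\ell(x)]=m(x)$, $\Var\ell(x)\le Cm(x)$, and
\begin{align*}
 \E[A(x)^2]&=\int_0^T\!\!\int_0^Tg_{\gamma(t-s)}(x-u_s,x-u_t)\,ds\,dt\\
 &\le C\int_0^T\varphi(x-u_t)\,(1+|x-u_t|)^{3-1/H}dt .
\end{align*}
\end{lemma}

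\begin{proof}
We have $\E[\ell_\eps(x)]=m(x)$. Adding independent $\mathcal N(0,v(\eps))$ variables to $Y_\eps(s)$ and $Y_\eps(t)$ produces a standard Gaussian pair with correlation $\gamma_\eps(t-s)$. Displaying the levels, this means that
$$
 \E[p_\eps(s,x)\,p_\eps(t,x')]=f_{\gamma_\eps(t-s)}(x-u_s,x'-u_t).
$$
By differentiation, the same identity holds with $a_\eps$ and $g$ in place of $p_\eps$ and $f$. We put $x'=x$, integrate in $(s,t)$ and let $\eps\to0$ along the sequence of Lemma~\ref{l81}. The integrands are dominated by $C(1\wedge|t-s|)^{-3H}$, by \eqref{corr}, \eqref{gb} and \eqref{kb}. This proves the formulas for $\E[\ell(x)]$ and $\E[A(x)^2]$, and the corresponding formula for $\E[\ell(x)^2]$ with $f$ in place of $g$.

By \eqref{corr}, \eqref{kb} and the integrability of $\gamma$,
$$
 \int_\R k_{|\gamma(t)|}(a)\,dt\le C\int_0^1t^{-3H}e^{-a^2t^{2H}/C}dt+Ce^{-a^2/C}\le C(1+|a|)^{3-1/H}.
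$$
Together with \eqref{gb}, this gives the bound on $\E[A(x)^2]$.

Finally, for $0\le q<1$ we have $f_q(a,a)/\varphi(a)\le(1-q)^{-1/2}$. Using also $q^n\le2q\,2^{-n}$ for $q\le1/2$ and $n\ge1$, we get
$$
 \varphi(a)\sum_{n\ge1}q^nh_n(a)^2\le Cq(1-q)^{-1/2}.
$$
Hence, for $|q|<1$,
$$
 |f_q(a,b)-\varphi(a)\varphi(b)|\le C|q|(1-|q|)^{-1/2}\big(\varphi(a)+\varphi(b)\big).
$$
As $\int_\R|\gamma|(1-|\gamma|)^{-1/2}dt<\infty$, the bound on $\Var\ell(x)$ follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{berman} S.M. Berman. Local times and sample function properties of stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.}, 137:277--299, 1969.

\bibitem{bm} P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.}, 13:425--441, 1983.

\bibitem{brown} L.D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42:855--903, 1971.

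\bibitem{bg} L.D. Brown and E. Greenshtein. Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. \emph{Ann. Statist.}, 37:1685--1704, 2009.

\bibitem{cnn} S. Campese, I. Nourdin, and D. Nualart. Continuous Breuer--Major theorem: tightness and nonstationarity. \emph{Ann. Probab.}, 48:147--177, 2020.

\bibitem{cl} J.V. Castellana and M.R. Leadbetter. On smoothed probability density estimation for stationary processes. \emph{Stochastic Process. Appl.}, 21:179--193, 1986.

\bibitem{cg} R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.}, 126:2323--2366, 2016.

\bibitem{cw} J. Chen and Y. Wu. Sharp regret--Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

\bibitem{dj} D.L. Donoho and I.M. Johnstone. Adapting to unknown smoothness via wavelet shrinkage. \emph{J. Amer. Statist. Assoc.}, 90:1200--1224, 1995.

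\bibitem{gh} D. Geman and J. Horowitz. Occupation densities. \emph{Ann. Probab.}, 8:1--67, 1980.

\bibitem{gikl} S. Ghosh, N. Ignatiadis, F. Koehler, and A. Lee. Stein's unbiased risk estimate and Hyv\"arinen's score matching. arXiv:2502.20123, 2025.

\bibitem{hz} Q. Han and C.-H. Zhang. Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596, 2026.

\bibitem{huber} P.J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem{jnp} A. Jaramillo, I. Nourdin, and G. Peccati. Approximation of fractional local times: zero energy and derivatives. arXiv:1903.08683, 2019.

\bibitem{jz} W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 37:1647--1684, 2009.

\bibitem{pp} G. Pag\`es and F. Panloup. Convergence rate of the occupation measure of classes of ergodic processes toward their invariant distribution in mean Wasserstein distance. arXiv:2605.05986, 2026.

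\bibitem{pw} Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

\bibitem{pr} N. Privault and A. R\'eveillac. SURE shrinkage of Gaussian paths and signal identification. arXiv:0809.1516, 2008.

\bibitem{robbins} H. Robbins. An empirical Bayes approach to statistics. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~I, pages 157--163, 1956.

\bibitem{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.

\end{thebibliography}

\end{document}
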